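# The Complexity of Finding Controllable Flexible Plans without a Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Timeline-based planners cope with uncontrollable durations by producing *flexible plans*, which fix the sequence of activities and leave their timing to the executor. Timeline-based games are more general, and their controllers can be synthesized in doubly exponential time. We show that finding a controllable flexible plan is far harder. We work over discrete time, with no horizon and no external variables, and we allow controllable activities of unbounded duration. If the plan must fix the tokens that satisfy each synchronization rule, the existence of a strongly or dynamically controllable plan is decidable and Ackermann-complete, while the existence of a weakly controllable one is undecidable. If those tokens may vary with the schedule, all three problems are undecidable.

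## 1. Introduction

Timeline-based planning describes a system by a set of state variables. The behavior of each variable is a sequence of intervals, called *tokens*, and *synchronization rules* relate the tokens of different variables. The approach comes from space operations [Mus94], where many activities have durations that the agent cannot choose.

The established way to handle such durations is to compute a *flexible plan* [COU16]. It fixes the sequence of tokens of each variable and constrains their endpoints without fixing them. It is useful only if it is *controllable*, that is, if its constraints can be met whatever the uncontrollable durations are. Controllability is *strong* if the controllable endpoints can be fixed in advance, *dynamic* if they can be chosen by observing the past, and *weak* if they can be chosen with knowledge of all durations.

Timeline-based games [GMO+20] let the agent choose the tokens during execution as well. A dynamically controllable flexible plan gives a winning strategy, but the converse fails. Deciding the winner is 2EXPTIME-complete, and Acampora, Geatti, Gigante, Montanari, and Picotti [AGG+24] synthesize controllers within that bound. It is natural to regard this cost as the price of generality, and flexible plans as the cheaper option. To our knowledge, however, it was not known whether the existence of a controllable flexible plan is even decidable when, as in the games, no horizon is given.

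This paper settles the question. There are two readings of what it means for a flexible plan to satisfy a rule. In a *uniform* solution, the plan fixes the tokens that witness the rule, as in [COU16]. In an *instance-wise* solution, every schedule of the plan satisfies the rule, possibly with different witnesses, as in [GMO+20].

**Theorem 1.1.** *For the planning problems of Section 3 (discrete time, no horizon, no external variables, controllable durations possibly unbounded), the existence of a controllable flexible solution has the following complexity.*

| Controllability | Uniform solutions | Instance-wise solutions |
|---|---|---|
| strong | Ackermann-complete | undecidable |
| dynamic | Ackermann-complete | undecidable |
| weak | undecidable | undecidable |

*The lower bounds hold even if all finite constants are at most 2 and every uncontrollable token lasts 1 or 2 time units.*

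Thus committing to the tokens in advance raises the complexity beyond every primitive recursive bound. The reason is that a plan with $n$ consecutive uncontrollable tokens must leave room for both their shortest and their longest execution. This compares the lengths of two unbounded intervals, which no finite automaton can do.

Decidability rests on two facts. First, dynamic controllability can be checked by one backward sweep along a single schedule, using only nonnegative counters. Second, the constraints of a uniform solution can be chosen so that boundedly many of them span any time point.

Section 2 reviews related work, and Section 3 gives the definitions. Section 4 builds the counter automaton that yields the upper bounds. Section 5 proves the lower bounds and compares flexible plans with controllers. Section 6 concludes. The proofs of three technical lemmas are in the appendix.

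## 2. Related work

Cialdea Mayer, Orlandini, and Umbrico [COU16] formalized flexible plans, and their framework underlies the PLATINUm planner [UCCO17]. Controllers for a *given* flexible plan can be obtained from timed game automata [OFCF11, CO15]. Cimatti, Micheli, and Roveri [CMR13] search for strongly controllable timeline plans within a bounded horizon.

Without uncertainty, plan existence over discrete time is EXPSPACE-complete [GMCO17]. For games, the 2EXPTIME bound [GMO+20, AGG+24] has been lowered to exponential time on a qualitative fragment [DMS25]. Over dense time, planning is undecidable, and some decidable fragments are not primitive recursive [BMM+20]. Those results also use counter machines, but they pack unboundedly many tokens into one time unit, which is impossible here.

A flexible plan is essentially a simple temporal network with uncertainty. The three notions of controllability are due to Vidal and Fargier [VF99]. For a given network, strong and dynamic controllability can be checked in polynomial time [VF99, Mor14]; see [BW19] for richer networks. In our problem the network is unknown, and its size is not bounded.

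Several of our tools adapt known ideas.

- The elimination steps of Section 4.1 combine variable elimination in temporal networks [DMP91] with variants of the usual reductions for dynamic controllability [MMV01, Mor14, CHR18]. Executing points as late as possible appears in work of Cairo and Rizzi [CR17]. We prove the discrete-time statement that we need from scratch.
- Section 4.2 starts from a lemma of [AGG+24], which merges two matches of a rule by taking their pointwise minimum. This is an instance of the closure properties studied in [JC95]. We apply it, together with its dual, to all schedules of a plan at once.
- The final length bound is the standard backward argument for well-structured systems [AČJT96, FFSS11].

## 3. Preliminaries

### 3.1. Timeline-based planning

**Definition 3.1 (State variable).** A state variable $x$ has a finite set of values $V_x$ and a transition function $T_x:V_x\to 2^{V_x}$. Each value has integer duration bounds $1\le d_{\min}\le d_{\max}\le\infty$ and is either *controllable* or *uncontrollable*. Uncontrollable values have finite $d_{\max}$.

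**Definition 3.2 (Skeleton and schedule).** A *skeleton* gives each variable $x$ a *timeline*: a nonempty finite sequence of tokens, labelled by values that follow $T_x$.

Its *points* are the origin $o$, where all timelines start, and the ends of the tokens. The end of a token is also the start of the next one. A point is uncontrollable if it ends a token with an uncontrollable value, and controllable otherwise.

A *schedule* is a map $\theta$ from points to $\mathbb N$ such that $\theta(o)=0$, all duration bounds hold, and all timelines end at the same time.

A *relation* $p\le_{l,u}q$ between points, with $l\in\mathbb N$ and $u\in\mathbb N\cup\{\infty\}$, holds in $\theta$ if $l\le\theta(q)-\theta(p)\le u$. We abbreviate $\le_{0,\infty}$ by $\le$, and $\le_{0,0}$ by $=$.

**Definition 3.3 (Synchronization rule).** A rule has the form
$$a_0[x_0=v_0]\to \mathcal E_1\lor\dots\lor\mathcal E_m \qquad\text{or}\qquad \top\to\mathcal E_1\lor\dots\lor\mathcal E_m .$$
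Each *statement* $\mathcal E_i$ has the form $\exists a_1[x_1=v_1]\dots a_n[x_n=v_n].\,\mathcal C$. The clause $\mathcal C$ is a conjunction of atoms $T\le_{l,u}T'$, whose terms are $\mathrm{start}(a)$ or $\mathrm{end}(a)$ for token names $a$. The name $a_0$ is the *trigger*.

An *obligation* of a skeleton is either a triggerless rule, or a triggered rule together with a token of $x_0$ with value $v_0$. A *witness* for it selects a statement and maps its names to tokens with the required variables and values, sending $a_0$ to the given token. A witness turns the atoms of its statement into relations.

A *planning problem* $P=(SV,S)$ consists of a set of variables and a set of rules. A schedule is a *solution* if every obligation has a witness whose relations hold in it.

We do not include a horizon. Nor do we include observed external variables: a prescribed finite timeline of uncontrollable tokens would itself act as a horizon.

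### 3.2. Flexible plans

**Definition 3.4 (Flexible plan).** A flexible plan $\Pi$ is a skeleton together with a finite set of relations. Its *instances* are the schedules that satisfy those relations. The plan is

- a *uniform solution* if every obligation has a witness whose relations hold in all instances;
- an *instance-wise solution* if every instance is a solution.

Windows for end times and durations are special cases of relations. Every uniform solution is an instance-wise solution. The relations of the witnesses can be added to a uniform solution without changing its instances, so one may equally require the plan to list them.

A *situation* $\omega$ assigns to each uncontrollable token a duration within its bounds. Two schedules *agree before $t$* if every point that has a time less than $t$ in either of them has the same time in both.

**Definition 3.5 (Controllability).** A *strategy* for $\Pi$ maps each situation $\omega$ to an instance $\sigma(\omega)$ with the durations given by $\omega$. These instances are its *executions*. The strategy is

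- *strong* if each controllable point has the same time in all executions;
- *dynamic* if, for every $t$, any two executions that agree before $t$ have the same controllable points at time $t$.

The plan is *weakly*, *dynamically*, or *strongly controllable* if it has a strategy, a dynamic strategy, or a strong strategy, respectively.

Strong strategies are dynamic. As in timeline-based games, the decision to end a token at time $t$ cannot depend on which uncontrollable tokens end at $t$.

### 3.3. Counter machines and Ackermannian complexity

The class ACKERMANN consists of the problems decidable in time $\mathrm{Ack}(g(n))$ for some primitive recursive $g$. Hardness refers to primitive recursive reductions, and hard problems have no primitive recursive algorithm [Sch16].

A *counter machine* is a finite graph with an initial and a final state. Each transition applies an operation $\alpha\in\{\mathsf{inc},\mathsf{dec},\mathsf{zero}\}$ to one of finitely many counters. Put $\Delta(\mathsf{inc})=1$, $\Delta(\mathsf{dec})=-1$, and $\Delta(\mathsf{zero})=0$.

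An *exact run* is a path from the initial to the final state, together with vectors $v_0=0,v_1,\dots$ of natural numbers. If step $j$ applies $\alpha$ to counter $i$, we require $v_j=v_{j-1}+\Delta(\alpha)e_i$, where $e_i$ is the $i$-th unit vector. If $\alpha=\mathsf{zero}$, we also require $v_{j-1}(i)=0$.

A *faulty run* is defined in the same way, except that $v_j\ge v_{j-1}+\Delta(\alpha)e_i$. Every faulty run remains one when its vectors are replaced by the least possible ones, $v_j=\max(0,v_{j-1}+\Delta(\alpha)e_i)$.

**Fact 3.6.** *The existence of an exact run is undecidable* [Min67]. *The existence of a faulty run is Ackermann-hard* [Sch10, Sch16].

Faulty runs are those of the incrementing machines of [DL09], and they are the reversals of runs of lossy machines.

A sequence $(q_0,m_0),(q_1,m_1),\dots$ in $Q\times\mathbb N^d$, with $Q$ finite, is *bad* if there are no $i<j$ with $q_i=q_j$ and $m_i\le m_j$ componentwise.

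**Fact 3.7** [FFSS11, Sch16]. *There is a primitive recursive $g$ such that every bad sequence in which the entries of $m_i$ are at most $c\cdot i$ has length at most $\mathrm{Ack}(g(|Q|+d+c))$.*

## 4. A counter automaton for uniform solutions

Fix a problem $P=(SV,S)$. Let $W\ge1$ bound all finite constants in its rules and durations.

### 4.1. Eliminating points

For an uncontrollable point $z$, let $z^-$ be the start of the token that it ends, and let $[l_z,u_z]$ be the duration bounds of that token. The *spread* of $z$ is $\delta_z=u_z-l_z$.

A *network* is a finite set of points with a finite set of *bounds* $q-p\le w$, where $w\in\mathbb Z$. It contains $o$, and it contains $z^-$ whenever it contains an uncontrollable point $z$. Strategies for networks are defined as for plans: the execution for $\omega$ is a map $\theta$ into $\mathbb N$ that satisfies the bounds, with $\theta(o)=0$ and $\theta(z)=\theta(z^-)+\omega(z)$.

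The *network of a flexible plan* is obtained from three kinds of relations:

- the relations of the plan;
- one duration relation for each token;
- $|SV|-1$ equalities between the last points of the timelines.

Each relation $p\le_{l,u}q$ contributes the bound $p-q\le -l$ and, if $u$ is finite, the bound $q-p\le u$. The plan and its network have the same strategies.

A schedule $s$ is *nominal* if it gives every uncontrollable token its minimum duration. Each strategy has exactly one nominal execution. Relative to $s$, the *slack* of the bound $q-p\le w$ is $w-(s(q)-s(p))$.

**Definition 4.1 (Elimination).** The *elimination along $s$* removes all points other than $o$ in order of decreasing $s$. Among points with the same time, it removes the uncontrollable ones first. When $z$ is removed, the bounds involving it are replaced as follows, where $p,q\neq z$.

1. If $z$ is controllable, each pair $z-p\le w$ and $q-z\le w'$ yields $q-p\le w+w'$. The two slacks add up.
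2. If $z$ is uncontrollable:
   - each bound $z-p\le w$ yields $z^--p\le w-u_z$, whose slack is smaller by $\delta_z$;
   - each bound $q-z\le w$ yields $q-z^-\le w+l_z$, whose slack is unchanged.

The elimination *succeeds* if all initial and derived bounds have nonnegative slack.

**Lemma 4.2 (Elimination).** *If a network has a dynamic strategy, the elimination along its nominal execution succeeds. Conversely, if the elimination along some nominal schedule succeeds, the network has a dynamic strategy.*

For example, let $z$ end an uncontrollable token that starts at $o$ and lasts from 1 to 10 units. Let $p$ be controllable, with $z-p\le5$ and $p-z\le2$. If $s(p)=2$, then $p$ is removed first and the elimination succeeds, reflecting that $p$ can react to $z$. If $s(p)=1$, then $z$ is removed first, and a slack of 5 cannot pay for a spread of 9.

Strong controllability fits the same scheme. To *pin* a network to $s$, add the bounds $p-o\le s(p)$ and $o-p\le -s(p)$ for every controllable $p$. Both have slack 0. A strong strategy with nominal execution $s$ is a dynamic strategy for the pinned network, and every strategy for the pinned network is strong.

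### 4.2. Sparse plans

Write $p\sqsubseteq p'$ if $p=p'$ or $p$ precedes $p'$ on some timeline. A set $E$ of relations *covers* $p\le_{l,u}q$ if either

- $E$ contains this relation, or
- $u=\infty$ and $E$ contains $p'\le_{l,\infty}q'$ for some $p\sqsubseteq p'$ and $q'\sqsubseteq q$.

A covered relation holds in every schedule that satisfies $E$. We call $E$ *sufficient* if every obligation has a witness all of whose relations are covered by $E$. A skeleton with a sufficient set is a uniform solution.

Given a schedule $s$, a relation $p\le_{l,u}q$ *crosses* time $t$ if $s(p)\le t\le s(q)$. Let $A$ be the total number of atoms in $P$, and let $n$ be the largest number of names in a statement, including the trigger. Put
$$K=2A(2W+4)^n .$$

**Lemma 4.3 (Sparsity).** *Let $\Pi$ be a uniform solution and $s$ one of its instances. There is a sufficient set $E$, with finite constants at most $W$, that holds in all instances of $\Pi$ and has at most $K$ relations crossing any time.*

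### 4.3. Plans as words

A *candidate* consists of a skeleton, a nominal schedule $s$, and a sufficient set $E$ satisfied by $s$. We require the finite constants of $E$ to be at most $W$, and at most $K$ of its relations to cross any time. The network of the candidate is that of the flexible plan given by the skeleton and $E$.

A point $p$ is *live* at time $t$ if $s(p)\le t$ and $p$ belongs to a relation of the network that crosses $t$. Its *age* at $t$ is $\min(t-s(p),W)$.

At most $k=2(K+3|SV|)$ points are live at any time. Moreover, each point $p$ is live during an interval of times that begins at $s(p)$. We can therefore label the points by $1,\dots,k$ so that points that are live together have different labels.

A *code* of the candidate is a word $\lambda_h\cdots\lambda_1\lambda_0$, where $h$ is the final time of $s$. The letter $\lambda_t$ records:

- the labels and ages of the points live at $t$;
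- for each point of age 0, the variable and value of the token that it ends, or the fact that it is the origin;
- the relations $p\le_{l,u}q$ of the network with $s(q)=t$, written with labels and marked with their kind.

The alphabet is finite and depends only on $P$.

**Lemma 4.4.** *The codes of candidates form a regular language. A DFA $\mathcal A$ for it can be computed from $P$ in primitive recursive time.*

*Proof.* A point is identified by a position and a label of age 0. A label used at time $t$ denotes the point found at the greatest time $t'\le t$ where that label has age 0. Hence tokens, their endpoints, the order $\sqsubseteq$, and the recorded relations are first-order definable in the word.

Consistency of labels and ages, the transition functions, nominality, the presence of the duration and final relations, the satisfaction of all relations, and the crossing bound are then first-order conditions. They only count up to constants computed from $P$. Sufficiency is first-order as well, since it quantifies over a trigger, the tokens of a witness, and their covering relations.

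The translation from such formulas to DFAs [Büc60] is primitive recursive. ∎

### 4.4. Building the automaton

We equip $\mathcal A$ with a matrix $M$ of counters in $\mathbb N\cup\{\infty\}$, indexed by the labels and one extra symbol $*$. Initially all entries are $\infty$.

The entry $M[p,q]$ tracks the least slack of a bound $q-p\le w$. If $q$ lies far in the past, that slack is not yet known, and it is accumulated one time unit at a time. To *lower* an entry to a number means to replace it by the minimum of the two.

On reading $\lambda_t$ with $t\ge1$, the automaton performs three steps.

1. **Shift.** Add 1 to every column whose label has age $W$.
2. **Load.** For each recorded relation $p\le_{l,u}q$, where $p$ has age $e$, lower $M[q,p]$ to $e-l$ and $M[p,q]$ to $u-e$.
3. **Eliminate.** Process each point $z$ of age 0, uncontrollable points first. Below, $p$ and $q$ range over the indices other than $z$.
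   - If $z$ is controllable, lower each $M[p,q]$ to $M[p,z]+M[z,q]$.
   - If $z$ is uncontrollable, block unless $M[p,z]\ge\delta_z$ for all $p$. Then lower each $M[p,z^-]$ to $M[p,z]-\delta_z$, and each $M[z^-,q]$ to $M[z,q]$.
   - In both cases, finish by resetting the row and the column of $z$ to $\infty$.

The letter $\lambda_0$ leaves $M$ unchanged. A word is accepted if $\mathcal A$ accepts it and the computation does not block. Call this automaton $\mathcal B_{\rm dyn}$.

The automaton $\mathcal B_{\rm str}$ differs in one respect: just before processing a controllable point $z$, it sets $M[*,z]=M[z,*]=0$.

### 4.5. Soundness, completeness, and complexity

**Lemma 4.5 (Simulation).** *$\mathcal B_{\rm dyn}$ accepts a code of a candidate if and only if the elimination of its network along $s$ succeeds. The same holds for $\mathcal B_{\rm str}$ and the network pinned to $s$.*

**Theorem 4.6.** *The existence of a dynamically controllable uniform solution is in ACKERMANN, and so is the existence of a strongly controllable one.*

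*Proof.* We first show that $P$ has a dynamically controllable uniform solution if and only if $\mathcal B_{\rm dyn}$ accepts some word.

Let $\sigma$ be a dynamic strategy for a uniform solution, with nominal execution $s$. Lemma 4.3 gives a candidate for whose network $\sigma$ is still a strategy. By Lemmas 4.2 and 4.5, its codes are accepted. Conversely, an accepted word codes a candidate, and hence a uniform solution. The same two lemmas show that this solution is dynamically controllable.

The argument for strong controllability is identical, using $\mathcal B_{\rm str}$ and pinned networks.

It remains to bound the length of a shortest accepted word. Write $M\wedge c$ for the matrix obtained by truncating all entries at $c$. Let $G$ be one of the elementary matrix operations above. Let $\delta$ be the spread that it subtracts, or 0 if it subtracts none. Inspection of the operations gives:

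> If $G(M)$ is defined and $M'\ge M\wedge(c+\delta)$, then $G(M')$ is defined and $G(M')\ge G(M)\wedge c$.

Each letter subtracts at most $k$ spreads, each at most $W$. So if $i$ letters can be read from $M$ without blocking, they can also be read from any $M'\ge M\wedge ikW$.

Take a shortest accepted word. Let $(q_i,M_i)$ be the configuration reached when $i$ letters remain, and put $m_i=M_i\wedge ikW$. Suppose that $i<j$, $q_i=q_j$, and $m_i\le m_j$. Then $M_j\ge m_i$, so the last $i$ letters are accepted from $(q_j,M_j)$. This gives a shorter accepted word, a contradiction.

Hence $(q_0,m_0),(q_1,m_1),\dots$ is bad. The size of $\mathcal A$, the dimension $(k+1)^2$, and the constant $kW$ are primitive recursive in $|P|$. Fact 3.7 therefore gives an Ackermannian bound on the length of the word. Trying all words up to that length decides the problem within ACKERMANN. ∎

## 5. Lower bounds

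All lower bounds come from one construction. A counter is represented by the lengths of consecutive tokens, called *frames*, and uncontrollable tokens compare each length with the previous one.

### 5.1. From machines to planning problems

Let $\mathcal M$ be a counter machine. We may assume that it begins by testing every counter for zero. We add a dummy operation $\mathsf{nop}$, with $\Delta(\mathsf{nop})=0$, and define a problem $P_1(\mathcal M)$.

Unless stated otherwise, values are controllable with duration bounds $[1,\infty]$. A value named $\mathsf{first}$ has no predecessor, and a value named $\mathsf{last}$ has no successor. Each requirement below is directly expressed by synchronization rules, with one disjunct for each admissible choice of values.

**Control.** One variable has the value $\mathsf{first}$ and one value for each transition of $\mathcal M$. Its transition function makes the values after $\mathsf{first}$ spell a path from the initial state. Triggerless rules require a $\mathsf{first}$ token and a transition into the final state.

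For each counter there are four more variables: a frame variable, a ruler, and two workers.

**Frames.** The frame variable has the values $\mathsf{first}$, $\mathsf{last}$, and all triples $(r,\alpha,\alpha')$. Here $r\in\{0,1\}$ is a parity, and $\alpha,\alpha'$ are the operations at the start and at the end of the token. Tokens labelled by triples are the *frames*. Their duration bounds are $[2,2]$ if $\alpha=\mathsf{zero}$, and $[2,\infty]$ otherwise. The transitions are
$$\mathsf{first}\to(0,\mathsf{nop},\mathsf{nop}),\qquad (r,\alpha,\alpha')\to(1-r,\alpha',\alpha''),\qquad (r,\mathsf{nop},\mathsf{nop})\to\mathsf{last}.$$
Triggerless rules require both $\mathsf{first}$ and $\mathsf{last}$ to occur.

Every control token that applies $\alpha$ to this counter must start together with a frame whose first operation is $\alpha$. Conversely, every frame with first operation $\alpha\ne\mathsf{nop}$ must start together with such a control token.

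**Ruler.** The ruler has the values $\mathsf{mark}$ and $\mathsf{plain}$, both of duration exactly 1, with all transitions allowed. Every endpoint of a frame must be the start of a $\mathsf{mark}$ token, and every $\mathsf{mark}$ token must start at an endpoint of a frame.

**Workers.** The workers $x_0$ and $x_1$ have the values $\mathsf{first}$, $\mathsf{idle}$, $\mathsf{work}$, and $\mathsf{last}$. All transitions are allowed, except those into $\mathsf{first}$ or out of $\mathsf{last}$. The value $\mathsf{work}$ is uncontrollable, with duration bounds $[1,2]$.

For a frame $b$ with value $(r,\alpha,\alpha')$ and an $\mathsf{idle}$ token $c$ of $x_r$, consider the clause
$$\mathrm{start}(b)\le\mathrm{start}(c)\ \land\ \mathrm{start}(c)\le_{1+\Delta(\alpha),\infty}\mathrm{end}(b)\ \land\ \mathrm{end}(b)\le_{1,1}\mathrm{end}(c). \tag{1}$$
Every frame of parity $r$ must satisfy (1) with some $\mathsf{idle}$ token of $x_r$. Every $\mathsf{idle}$ token of $x_r$ must satisfy (1) with some frame of parity $r$.

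This completes $P_1(\mathcal M)$. For a fixed counter, number the frames $0,\dots,J$. Let frame $j$ occupy $[b_j,b_{j+1}]$, let $n_j=b_{j+1}-b_j$ be its length, and let $\Delta_j$ be the value of $\Delta$ on its first operation. Operations other than $\mathsf{nop}$ occur only at times $b_j$ with $2\le j\le J-1$.

### 5.2. Ackermann-hardness

**Lemma 5.1.** *If $P_1(\mathcal M)$ has a weakly controllable instance-wise solution, then $\mathcal M$ has a faulty run.*

*Proof.* Fix a counter. The times $b_j$ are the starts of the $\mathsf{mark}$ tokens. Since the ruler is rigid, they are the same in all instances.

In each instance, the last atom of (1) gives an order-preserving bijection between the frames of parity $r$ and the $\mathsf{idle}$ tokens of $x_r$. This bijection is therefore also the same in all instances. Let $c_j$ be the $\mathsf{idle}$ token paired with frame $j$. It always ends at $b_{j+1}+1$.

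Let $j\ge2$. Between $c_{j-2}$ and $c_j$ there are only $\mathsf{work}$ tokens, say $N_j$ of them, starting at $b_{j-1}+1$. Apply the first atom of (1) to the execution in which all $\mathsf{work}$ tokens last 1. Apply the second atom to the execution in which they all last 2. We obtain
$$b_j\le b_{j-1}+1+N_j,\qquad b_{j-1}+1+2N_j\le b_{j+1}-1-\Delta_j. \tag{2}$$
Thus $2(n_{j-1}-1)\le 2N_j\le n_{j-1}+n_j-2-\Delta_j$, and so
$$n_j\ge n_{j-1}+\Delta_j. \tag{3}$$

Now follow the control timeline up to the final state. After each transition, give each counter the value $n_j-2$, where frame $j$ began at the most recent transition on that counter. Before the first such transition, which is a zero test, give it the value 0.

By (3), frame lengths do not decrease between two transitions on a counter, and each transition satisfies the inequality required of a faulty run. A zero test starts a frame of length 2, so the preceding value was 0. ∎

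**Lemma 5.2.** *If $\mathcal M$ has a faulty run, then $P_1(\mathcal M)$ has a strongly controllable uniform solution.*

*Proof.* Take a faulty run with least vectors. For each counter, begin with two frames of length 2, starting at $b_0=2$.

Perform the transitions in order. Each takes place at the first boundary $b_j$ of its counter that has $j\ge2$ and is later than the preceding transition. All other boundaries carry $\mathsf{nop}$. Each frame has length 2 plus the current value of its counter. After the last transition, let every counter finish its current frame and add one more. Inequality (3) then holds throughout.

On the workers, let $c_j$ end at $b_{j+1}+1$. For $j\le1$, it follows a $\mathsf{first}$ token and starts at $b_j$. For $j\ge2$, put $N_j=n_{j-1}-1$ $\mathsf{work}$ tokens between $c_{j-2}$ and $c_j$. Add the $\mathsf{last}$ tokens, and extend the control and the rulers to a common, sufficiently late final time.

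Let the relations of the plan fix the time of every controllable point. In every situation and for every $j\ge2$, the token $c_j$ starts in $[b_j,\ b_j+n_{j-1}-1]$. By (3), this interval is contained in $[b_j,\ b_{j+1}-1-\Delta_j]$. Hence every situation gives exactly one instance, and all rules hold in it with the same witnesses. ∎

**Theorem 5.3.** *The existence of a strongly controllable uniform solution and the existence of a dynamically controllable uniform solution are both Ackermann-complete.*

*Proof.* By Lemmas 5.1 and 5.2, $P_1(\mathcal M)$ has a solution of either kind exactly when $\mathcal M$ has a faulty run. Apply Fact 3.6 and Theorem 4.6. ∎

### 5.3. Undecidability

If (3) is an equality for all $2\le j\le J-1$, the run extracted in Lemma 5.1 is exact. Conversely, starting from an exact run, the construction of Lemma 5.2 makes (3) an equality everywhere. We now force equality in two different ways.

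The first uses the symmetry of weak controllability under time reversal.

**Theorem 5.4.** *The existence of a weakly controllable uniform solution is undecidable.*

*Proof.* Obtain $P_2(\mathcal M)$ from $P_1(\mathcal M)$ by adding two workers $\bar x_0,\bar x_1$ for each counter. They are defined like $x_0,x_1$, with (1) replaced by its mirror image:
$$\mathrm{end}(c)\le\mathrm{end}(b)\ \land\ \mathrm{start}(b)\le_{1-\Delta(\alpha'),\infty}\mathrm{end}(c)\ \land\ \mathrm{start}(c)\le_{1,1}\mathrm{start}(b). \tag{4}$$

Consider a weakly controllable solution. As before, frame $j$ is paired with a fixed $\mathsf{idle}$ token $\bar c_j$, which starts at $b_j-1$. For $j\le J-2$, let $\bar N_j$ be the number of $\mathsf{work}$ tokens between $\bar c_j$ and $\bar c_{j+2}$. The two extreme situations give
$$b_{j+2}-1-\bar N_j\le b_{j+1},\qquad b_{j+2}-1-2\bar N_j\ge b_j+1-\Delta_{j+1}.$$
Hence $n_{j+1}\le n_j+\Delta_{j+1}$. Together with (3), this gives the required equalities, so $\mathcal M$ has an exact run.

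Conversely, given an exact run, extend the plan of Lemma 5.2. Each new worker begins with $\mathsf{first}$ and ends with $\mathsf{last}$. Add relations that fix the start of each $\bar c_j$ at $b_j-1$. For the last two frames, also fix the end of $\bar c_j$ at $b_{j+1}$. For $j\le J-2$, take $\bar N_j=n_{j+1}-1$.

Knowing the situation, the strategy ends $\bar c_j$ so that the following $\mathsf{work}$ tokens finish exactly at $b_{j+2}-1$. This end lies in
$$[\,b_{j+1}-n_{j+1}+1,\ b_{j+1}\,]=[\,b_j+1-\Delta_{j+1},\ b_{j+1}\,],$$
so (4) holds. Each situation again gives exactly one instance, and the witnesses do not depend on it. Thus $P_2(\mathcal M)$ has a weakly controllable uniform solution exactly when $\mathcal M$ has an exact run. ∎

The second way uses the freedom of instance-wise solutions, whose rules can single out the two extreme situations.

**Theorem 5.5.** *The existence of a strongly, dynamically, or weakly controllable instance-wise solution is undecidable in each of the three cases.*

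*Proof.* Obtain $P_3(\mathcal M)$ from $P_1(\mathcal M)$ by adding two rules for each worker $x_r$. Both are triggered by an $\mathsf{idle}$ token $c$ of $x_r$.

The first rule requires one of the following:

- some $\mathsf{work}$ token $d$ of $x_r$ satisfies $\mathrm{start}(d)\le_{2,2}\mathrm{end}(d)$;
- some frame $b$ satisfies $\mathrm{start}(b)=\mathrm{start}(c)$ and $\mathrm{end}(b)\le_{1,1}\mathrm{end}(c)$.

The second rule requires one of the following:

- some $\mathsf{work}$ token $d$ of $x_r$ satisfies $\mathrm{start}(d)\le_{1,1}\mathrm{end}(d)$;
- a $\mathsf{first}$ token of $x_r$ ends at $\mathrm{start}(c)$;
- some frame $b$, with first operation $\alpha$, satisfies $\mathrm{start}(c)\le_{1+\Delta(\alpha),\,1+\Delta(\alpha)}\mathrm{end}(b)$ and $\mathrm{end}(b)\le_{1,1}\mathrm{end}(c)$.

Consider a weakly controllable instance-wise solution, and let $j\ge2$. When all $\mathsf{work}$ tokens last 1, the first rule, applied to $c_j$, makes the first inequality in (2) an equality. When they all last 2, the second rule does the same for the second inequality. So (3) is an equality, and $\mathcal M$ has an exact run.

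Conversely, take the strongly controllable plan that Lemma 5.2 builds from an exact run, and consider any instance. Either some $\mathsf{work}$ token of $x_r$ lasts 2, or every $c_j$ on $x_r$ starts at $b_j$. So the first rule holds. Either some $\mathsf{work}$ token of $x_r$ lasts 1, or every $c_j$ on $x_r$ with $j\ge2$ starts at $b_{j+1}-1-\Delta_j$. Since $c_0$ and $c_1$ follow $\mathsf{first}$ tokens, the second rule holds too.

Thus, for $P_3(\mathcal M)$, each of the three kinds of solution exists exactly when $\mathcal M$ has an exact run. ∎

All three reductions use finite constants at most 2, and $\mathsf{work}$ is their only uncontrollable value. This completes the proof of Theorem 1.1.

### 5.4. Flexible plans and controllers

**Corollary 5.6.** *Among problems that have a dynamically controllable uniform solution, the least number of tokens in one has no primitive recursive bound in the size of the problem. For instance-wise solutions it has no computable bound. Both statements also hold for strong controllability.*

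*Proof.* In a controllable solution of $P_1(\mathcal M)$, the control timeline contains a faulty run. A primitive recursive bound on its length would give a primitive recursive algorithm for the existence of faulty runs. Likewise, a computable bound for $P_3(\mathcal M)$ would decide the existence of exact runs. Both conclusions contradict Fact 3.6. ∎

Whenever a dynamically controllable flexible solution exists, the controller wins the associated timeline-based game [GMO+20]. It then has an implementation of at most doubly exponential size [AGG+24]. So even on problems that both approaches solve, the smallest flexible plan can exceed the size of a controller by more than any primitive recursive function.

## 6. Conclusions and Future Work

We have classified the existence of controllable flexible plans over discrete time without a horizon. Two of the six variants are Ackermann-complete, and the other four are undecidable. In the worst case, synthesizing a controller for a timeline-based game is therefore both more general and much cheaper than searching for a flexible plan. The choice between uniform and instance-wise solutions, which may look like a matter of presentation, determines whether the strong and dynamic problems are decidable.

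Our reductions use controllable tokens of unbounded duration, and the Ackermann lower bound uses an unbounded number of variables. We have not determined the complexity when all durations are bounded, or that of the decidable variants for a fixed number of variables. It would also be useful to find syntactic conditions under which the counters of Section 4 can be truncated at an elementary value, since these would give classes of domains with elementary flexible planning.

## Appendix A. Proofs of the technical lemmas

### Proof of Lemma 4.2 (Elimination)

Both directions are by induction on the number of points. The case where only $o$ remains is immediate. Let $z$ be the first point removed from a network $\mathcal N$, and let $\mathcal N'$ be the resulting network.

**From a strategy to success.** Let $\sigma$ be a dynamic strategy with nominal execution $s$. All bounds of $\mathcal N$ have nonnegative slack, because $s$ satisfies them. It suffices to find a dynamic strategy for $\mathcal N'$ whose nominal execution is the restriction of $s$.

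*Case 1: $z$ is controllable.* Drop $z$ from every execution. The derived bounds hold, since each is the sum of two bounds of $\mathcal N$.

Suppose that two restricted executions agree before $t$. Then the full executions also agree before $t$. Indeed, at the first time where they differed, only $z$ could differ, and this is excluded because $\sigma$ is dynamic. They therefore have the same controllable points at $t$, so the restricted strategy is dynamic.

*Case 2: $z$ is uncontrollable.* Write $a=z^-$, $l=l_z$, and $u=u_z$. Keep only the situations with $\omega(z)=l$, and drop $z$ from their executions. This strategy is dynamic, because the time of $z$ is determined by the earlier time of $a$. The derived bounds $q-a\le w+l$ clearly hold.

For the other derived bounds we use the following observation. Let $\omega(z)=l$, let $\theta=\sigma(\omega)$, and let $\theta'$ be the execution obtained by changing only this duration to $u$. Then
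$$\theta'(p)=\theta(p)\quad\text{for all } p\ne z \text{ with } \theta(p)\le\theta(z). \tag{5}$$
To see this, argue by induction on $t\le\theta(z)$, assuming that $\theta$ and $\theta'$ agree before $t$. They have the same controllable points at $t$, since $\sigma$ is dynamic. They have the same uncontrollable points other than $z$ at $t$, since these are determined by earlier points and unchanged durations. Finally, if $t<\theta(z)$, then $z$ occurs at $t$ in neither execution.

Now consider a bound $z-p\le w$ with $p\ne z$. By the choice of $z$, we have $s(p)\le s(z)$. Applying (5) to the nominal execution gives $s(a)+u-s(p)\le w$. Hence
$$w-u\ \ge\ s(a)-s(p)\ \ge\ s(a)-s(z)\ =\ -l .$$
Let $\theta$ be any retained execution. If $\theta(p)\le\theta(z)$, then (5) gives $\theta(a)+u-\theta(p)\le w$. Otherwise, $\theta(a)-\theta(p)<-l\le w-u$. In both cases the derived bound $a-p\le w-u$ holds.

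**From success to a strategy.** By induction, $\mathcal N'$ has a dynamic strategy. We extend each of its executions $\theta$ to $z$. Any bound $z-z\le w$ holds, because its slack $w$ is nonnegative.

*Case 1: $z$ is controllable.* There are finitely many situations. We can therefore choose $B\in\mathbb N$ such that $\theta(q)-B\le w'$ for every execution $\theta$ and every bound $q-z\le w'$ with $q\ne z$. Put
$$\theta(z)=\min\bigl(\{B\}\cup\{\theta(p)+w : z-p\le w \text{ is a bound},\ p\neq z\}\bigr).$$
The upper bounds on $z$ hold by definition. The lower bounds hold by the choice of $B$ and by the derived bounds $q-p\le w+w'$.

Each bound $z-p\le w$ has nonnegative slack, so $w\ge s(z)-s(p)\ge0$. If $p$ is uncontrollable, the order of removal gives $s(p)<s(z)$, and thus $w\ge1$. Whether $\theta(z)\le t$ is therefore determined by the points of $\mathcal N'$ before $t$ and its controllable points at $t$. It follows that the extended strategy is dynamic.

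*Case 2: $z$ is uncontrollable.* Put $\theta(z)=\theta(z^-)+\omega(z)$. The derived bounds imply the original ones for every duration in $[l_z,u_z]$. No other point depends on this duration, so the strategy remains dynamic. ∎

### Proof of Lemma 4.3 (Sparsity)

Call a relation *valid* if it holds in all instances of $\Pi$. Call a witness valid if all its relations are.

Valid witnesses for the same statement, possibly with different trigger tokens, are closed under two operations: taking the later token for every name, and taking the earlier token for every name. Indeed, in each instance these operations take the pointwise maximum and minimum of the endpoint times, and both preserve every inequality $T-T'\le w$.

Since $\Pi$ is uniform, there is a sufficient set of valid relations with finite constants at most $W$. Let $E$ be such a set of minimum cardinality. Fix a time $t$, and let $E_0$ consist of the relations of $E$ that do not cross $t$. We show that $E_0$ can be made sufficient by adding at most $K$ valid relations with finite constants at most $W$. By minimality, at most $K$ relations of $E$ then cross $t$.

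For each obligation, choose a witness covered by $E$; such a witness is valid. If one of its relations does not cross $t$, that relation is already covered by $E_0$, because a covering relation spans a subinterval of the covered one.

With respect to $s$, call a token *left* if it ends before $t-W$, *right* if it starts after $t+W$, and *near* otherwise. Each timeline has at most $2W+2$ near tokens.

Put two chosen witnesses in the same class if they use the same statement and, for every name, their tokens are both left, both right, or the same near token. Each statement has at most $(2W+4)^n$ classes. Within a class, we can speak of left, near, and right names.

For each class, let $f^+$ and $f^-$ be the pointwise latest and earliest witnesses formed from its members. Add all their relations to $E_0$. These relations are valid, and there are at most $K$ of them in total.

It remains to prove sufficiency. Let $f$ be a chosen witness, and suppose first that it has no trigger or that its trigger is not right. Let $f'$ agree with $f^+$ on the right names and with $f$ elsewhere. Then $f'$ is a witness for the same obligation. Each of its relations $p\le_{l,u}q$ falls into one of three cases.

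1. **It involves no left name.** Then it is a relation of $f^+$.
2. **It involves a left name and does not cross $t$.** Then it involves no right name. So it is a relation of $f$, and it is covered by $E_0$.
3. **It involves a left name and crosses $t$.** Then $p$ comes from a left name, and $q$ from a near or right name. The corresponding relation of $f$ spans more than $W$ time units, so $u=\infty$. The corresponding relation of $f^+$ is $p'\le_{l,\infty}q$ with $p\sqsubseteq p'$, and it covers the given one.

In case 2 we used that an atom between a left and a right name must run from left to right, because $f$ is valid. Such an atom always crosses $t$.

If the trigger of $f$ is right, let $f'$ agree with $f^-$ on the left names and with $f$ elsewhere. The argument is symmetric. In the third case, the covering relation is now $p\le_{l,\infty}q'$, taken from $f^-$, with $q'\sqsubseteq q$. ∎

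### Proof of Lemma 4.5 (Simulation)

The schedule $s$ satisfies the initial bounds, so their slacks are nonnegative. A first negative slack can arise only when an uncontrollable point $z$ is removed and some bound $z-p\le w$, with $p\ne z$, has slack less than $\delta_z$.

For each ordered pair of points, only the least slack matters. Moreover, an initial bound plays no role until one of its points is removed. We may therefore introduce the bounds of a relation $p\le_{l,u}q$ at time $s(q)$, as the automaton does. Every point that occurs in a bound introduced or derived so far is then live until its removal, so it has its own label.

Put $\varepsilon_t(q)=\max(0,\,t-s(q)-W)$. We claim that the following invariant holds after the shift at time $t$ and throughout the rest of that letter:

> $M[p,q]+\varepsilon_t(q)$ is the least slack of a current bound $q-p\le w$, and it is $\infty$ if there is none.

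*Shift.* In passing from $t+1$ to $t$, the offset of $q$ decreases by 1 exactly when $q$ has age $W$ at $t$. The shift compensates for this.

*Load.* Let $p\le_{l,u}q$ be loaded, so that $s(q)=t$, and let $p$ have age $e$. The bound $p-q\le-l$ has slack
$$t-s(p)-l=(e-l)+\varepsilon_t(p).$$
Here $e-l\ge0$, because both $t-s(p)$ and $W$ are at least $l$. If $u$ is finite, then $t-s(p)\le W$. The bound $q-p\le u$ then has slack $u-e$, and $\varepsilon_t(q)=0$.

*Eliminate.* The removed point $z$ has offset 0. If $z$ is uncontrollable, then $z^-$ also has offset 0, because $t-s(z^-)=l_z\le W$. So the update of column $z^-$ from column $z$ uses true slacks. Every other update computes an entry of a column $q$ from an entry of the same column, possibly adding an entry of column $z$. Hence the updates are exactly those of Definition 4.1.

By the invariant, the tests $M[p,z]\ge\delta_z$ are tests on true slacks. Thus $\mathcal B_{\rm dyn}$ blocks exactly when the elimination fails.

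In the pinned network, the two extra bounds on a controllable point $z$ have slack 0, and they are first needed when $z$ is removed. The automaton $\mathcal B_{\rm str}$ introduces them at that moment, using $*$ as a second index for $o$, with offset 0. Since $o$ is never removed, no step combines two bounds through $o$. Distributing its bounds between two indices therefore does not change whether some test fails. ∎
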